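# The Optimal Time of Coupled Convex Optimization in Multi-Cluster Networks with Arbitrary Communication Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ clusters, each with a private, possibly non-smooth convex cost in $M$ variables, whose decisions are tied by affine constraints. Each cluster broadcasts one bit per step, and a bit sent by cluster $i$ takes up to $d_{ij}$ steps to reach cluster $j$. For every delay metric and every fixed $M\ge2$, we determine the minimax time needed to solve this problem to high accuracy. Up to a subpolynomial factor, it equals

$$\Delta+\sigma^{1-2/M},\qquad \Delta=\max_{i,j}d_{ij},\qquad \sigma^2=\frac1N\sum_{i,j}d_{ij}^2 .$$

The upper bound is attained by an asynchronous protocol that needs no smoothness, strong convexity or bound on the multipliers. The lower bound holds for all randomized protocols, with no span or oracle restriction. Both bounds concern communication, and local computation is not charged.

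## 1 Introduction

### 1.1 Background and Motivation

In a multi-cluster network, the agents of a cluster share one decision, and coupling constraints link the decisions of different clusters. Wang and Hu [1] solved this problem under communication delays by a dual proximal gradient method with an ergodic $O(1/T)$ rate for the dual objective. Their method needs strong convexity and replaces every delay by the largest one. For fixed penalty parameters, its step size decreases quadratically with that delay.

This raises the question of how much time the delays must cost. A delay slows down every exchange. However, a waiting cluster can keep describing parts of its cost that may matter later, and nearby clusters need not wait for distant ones. This paper determines how much can be gained in these ways on any network.

### 1.2 Literature Review

Optimal first-order rates are known for consensus problems [2, 3] and for affinely coupled problems [4, 5]. They are governed by condition numbers, and their lower bounds use high-dimensional costs and restricted classes of algorithms. Bandwidth limits in stochastic optimization are studied in [6], which leaves tight bounds under large latencies open.

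Guarantees that do not depend on conditioning come from interior-point and cutting-plane methods. For fixed $M$, path following takes $\tilde O(\sqrt N)$ synchronized iterations [7], which corresponds to time of order $\Delta\sqrt N$. A broadcast implementation for certain linear programs is given in [8]. The works closest to ours are [9, 10]. For fixed $M$, they solve decomposable non-smooth problems with $\tilde O(N)$ queries or bits in total, but their methods are sequential. The study of bit complexity in convex optimization goes back to [11], and round–communication tradeoffs for linear programs of small total dimension appear in [12]. None of these works determines the time under heterogeneous delays.

We borrow several tools. The upper bound uses the entropy of convex sets [13] and the strategy of solving a Bayesian problem and then applying the minimax theorem [14, 15]. The lower bound is a form of pointer chasing [16]. It uses polynomial designs [17], small-bias sets [18], a Fourier argument in the style of leakage-resilient secret sharing [19], a tail bound from [20], and padded decompositions [21].

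The contributions are as follows.

1. We give a protocol that reaches accuracy $\varepsilon$ in time $O((\Delta+\sigma^{1-2/M})\log^7(\sigma/\varepsilon))$ for every coupling set and every delay metric (Theorem 1).
2. We prove a lower bound with the same exponent for every $M$ and every delay metric (Theorem 2). Thus the largest delay is paid only additively, and the remaining cost is a sublinear power of the $\ell_2$ size of the delays.

Throughout, $|\cdot|$ is the Euclidean norm of a vector, $t^-=\max\{-t,0\}$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $M$.

## 2 Problem Formulation

### 2.1 Network Model

There are $N\ge2$ clusters. At each step $t=1,2,\dots$, every cluster broadcasts one time-stamped bit. This bit may depend on the cluster's own cost, on shared random coins, and on all bits it has received. Computation and communication inside a cluster are free.

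**Assumption 1.** A bit sent by cluster $i$ at time $t$ reaches cluster $j$ by time $t+d_{ij}$. The bounds $d_{ij}$ form a known integer-valued metric. The actual delays may vary arbitrarily within these bounds.

On a graph, $d_{ij}$ is the shortest-path delay. With $\Delta$ and $\sigma$ as in the abstract,

$$\max\{\sqrt{N-1},\ \Delta/2\}\le\sigma\le\sqrt N\,\Delta .$$

### 2.2 The Optimization Problem

Let $F_i$ be the sum of the costs of the agents in cluster $i$. As in [1], the problem is

$$\text{(P1)}\qquad \min_{x\in\mathcal X}\ F(x)=\sum_{i=1}^N F_i(x_i),\qquad \mathcal X=\{x:\mathbf Ax\preceq\mathbf b\}.$$

**Assumption 2.** The set $\mathcal X\subseteq[-1,1]^{NM}$ is non-empty and public. Each $F_i:\mathbb R^M\to\mathbb R$ is convex, $1$-Lipschitz and known only to cluster $i$. The dimension $M\ge2$ is fixed.

A protocol solves (P1) in time $\tau$ if each cluster outputs its own block $x_i$ at time $\tau$ and, for all admissible costs and delays, with probability at least $2/3$,

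$$x\in\mathcal X,\qquad F(x)\le\min_{\mathcal X}F+\varepsilon .$$

Let $T^*(\varepsilon)$ be the least $\tau$ such that every $\mathcal X$ admits such a protocol.

**Remark 1.** Other Lipschitz constants and box sizes only rescale $\varepsilon$. The case $M=1$ reduces to $M=2$ by adding a dummy coordinate. If communication inside clusters is also charged, Theorem 1 can be applied with agents in place of clusters, by including the consensus constraints in $\mathcal X$.

**Remark 2.** The model charges a cluster for the bits it originates and treats relaying as a service of the network. The upper bound uses this. The lower bound holds a fortiori when broadcasts reach only neighbors.

## 3 Optimization Algorithm Development

### 3.1 Primal–Dual Description of the Solution

Fix $\varepsilon\in(0,1/4]$ and a small constant $c_0=c_0(M)$. Set

$$\rho=\frac{\varepsilon}{2NM},\qquad \kappa=\frac{c_0\varepsilon^4}{N^4\Delta},\qquad L=\ln\frac1\kappa,\qquad \delta=\sigma^{-2/M}.$$

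Normalize $F_i(0)=0$. By compactness, a finite family of admissible costs approximates every normalized cost within $\varepsilon/(8N)$ on the cube. Each cluster replaces its cost by such an approximation. A *scenario* $\omega$ is an $N$-tuple of members of this family.

Let $x^\omega$ minimize $F(x)+\rho|x|^2/2$ over $\mathcal X$ in scenario $\omega$. Fix subgradients $s_i^\omega\in\partial F_i(x_i^\omega)$ such that

$$\langle s^\omega+\rho x^\omega,\ x-x^\omega\rangle\ge0\qquad\text{for all }x\in\mathcal X. \tag{1}$$

Every point of $\mathcal X$ within distance $\varepsilon/(2\sqrt N)$ of $x^\omega$ is $\varepsilon$-optimal for the original costs.

A *jet* of $F_i$ is a triple $z=(x,y,s)$ with $x\in[-1,1]^M$, $y=F_i(x)$ and $s\in\partial F_i(x)$. Round all jets to a bounded grid $Z$ with $|Z|\le\kappa^{-C}$. Choose the grid so that rounding changes $y'-y-\langle s,x'-x\rangle$ by at most $\kappa$.

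Let $\Gamma_i\subseteq Z$ be the set of rounded jets of $F_i$. Let $z_i=z_i(\omega)\in\Gamma_i$ be the rounding of $(x_i^\omega,F_i(x_i^\omega),s_i^\omega)$. Cluster $i$ knows $\Gamma_i$ but does not know $z_i$.

For $z,z'\in Z$, define

$$\ell_z(\xi)=y-\kappa+\langle s,\xi-x\rangle,\qquad D(z,z')=y'-\ell_z(x'),$$

$$v(z,z')=D(z,z')^-+D(z',z)^-,\qquad a(z,z')=|D(z,z')|+|D(z',z)|+\kappa .$$

We say that $z$ *refutes* $z'$ if $v(z,z')>0$. By convexity, $D\ge0$ on $\Gamma_i\times\Gamma_i$, so jets of the same cost never refute each other.

For two scenarios $\omega,\omega'$, write $z_i'=z_i(\omega')$. Adding (1) for the two scenarios gives

$$\langle s^\omega-s^{\omega'},x^\omega-x^{\omega'}\rangle\le-\rho|x^\omega-x^{\omega'}|^2.$$

Since $|t|=t+2t^-$, this implies

$$A(\omega,\omega'):=\sum_i a(z_i,z_i')\le2\sum_iv(z_i,z_i')+5N\kappa-\rho|x^\omega-x^{\omega'}|^2. \tag{2}$$

For a distribution $\pi$ on scenarios, define its *spread* $S(\pi)=\|A(\omega,\omega')\|_2$, where $\omega,\omega'$ are independent with law $\pi$. Then $N\kappa\le S(\pi)\le CN$. As $v\le a$, inequality (2) gives

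$$\rho\,\mathbb E|x^\omega-x^{\omega'}|^2\le6S(\pi). \tag{3}$$

### 3.2 Sketch-and-Refute Algorithm Development

We first design a protocol for a known prior on scenarios. It runs in phases, each of which halves the spread. We write $\pi_i$ for the law of $z_i$ under the current distribution $\pi$.

**Turns.** Choose a cluster $i_0$ with $\sum_i d_{i_0i}^2\le\sigma^2$. Let $r_i$ be the least power of two with $r_i\ge\max\{1,d_{i_0i}\}$. Then $r_i\le2\Delta$ and $\sum_ir_i^2\le5\sigma^2$. *Tier* $r$ consists of the clusters with $r_i=r$. There are at most $2L$ tiers.

A turn in which clusters with $r_i\le r$ send $\ell$ bits each takes $2r+\ell$ steps. To see this, suppose that all earlier messages are due at $i_0$ by time $t$. By the triangle inequality, they reach the speakers by time $t+r$. The new messages are then due at $i_0$ by time $t+2r+\ell$. The schedule depends only on earlier messages, so each speaker knows in time that it must speak.

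**Sketches.** At the start of a phase, let $\bar x,\bar s,\bar\ell$ be the means of $x,s,\ell_z$ under $\pi_i$. Put $H=\operatorname{Cov}_{\pi_i}(x)+\kappa^2I$, and define

$$h(z)=y-\bar\ell(x),\qquad o(z)=\ell_z(\bar x)-\bar\ell(\bar x),$$

$$u(z)=H^{-1/2}(x-\bar x),\qquad g(z)=H^{1/2}(s-\bar s).$$

On $Z$ we have $|h|\le C$ and $|u|\le C/\kappa$. Consider the $O(L)$ levels $e\in\{\kappa,2\kappa,\dots\}$ and the $O(L)$ radii $R\in\{\delta,2\delta,\dots\}$ that cover these ranges. For each $e$, each $R$ and each facet $Q$ of $[-1,1]^M$, form

$$K_{e,R,Q}=\operatorname{conv}\Big\{\frac{u(z)}{|u(z)|_\infty}\in Q:\ z\in\Gamma_i,\ h(z)\le e,\ R<|u(z)|_\infty\le2R\Big\}.$$

The *sketch* of cluster $i$ reports, for each of these sets, either that it is empty or a nearest member of a fixed $(\delta/2)$-net for the Hausdorff distance.

For $m\ge2$, the compact convex subsets of $[-1,1]^m$ have such a net of log-cardinality $O(\delta^{-(m-1)/2})$ [13]. For $m=1$, the bound $O(\log(2/\delta))$ is immediate. A facet has dimension $M-1$, so a sketch has $O(L^3\sigma^{1-2/M})$ bits.

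Let $\alpha_i=\|a(z_i,z_i')\|_2\ge\kappa$. The following *weight* remains fixed during the phase:

$$w_i(z)=C_1\Big(|h(z)|+|o(z)|+\kappa+\delta\alpha_i(1+|u(z)|^2)+\frac{\delta|g(z)|^2}{\alpha_i}\Big).$$

Here $C_1\ge1$ is the constant supplied by Lemma 1. Note that $\kappa\le w_i\le C\kappa^{-2}$.

**Refutations.** The functions $D(z,\cdot)$ and $D(\cdot,z)$ of $z'$ lie in the span of $1$, $y'$, $\langle s',x'\rangle$ and the coordinates of $x'$ and $s'$. Take an Auerbach basis $(e_j)$ of this space in $L^1(\pi_i)$, for the current $\pi$. Such a basis has $\|e_j\|_1=1$, and the coefficients of any $f$ are at most $\|f\|_1$ in absolute value. The measure $\mu_i=(1+\sum_j|e_j|)\pi_i$ therefore has mass at most $R_0=2M+4$, and

$$\pi_i\le\mu_i,\qquad a(z,z')\,\pi_i(z')\le\mathbb E_{\pi_i}[a(z,\cdot)]\,\mu_i(z'). \tag{4}$$

Cluster $i$ lists $\Gamma_i$ greedily. Each successive jet refutes as much $\mu_i$-mass as possible among the jets not yet refuted. The cluster broadcasts the $j$th jet of its list with probability proportional to $1/j$. This takes $O(L)$ bits.

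**Scores.** Define

$$n_i(z,z')=\min\{v(z,z'),w_i(z)\},\qquad \theta_i(z)=\frac{\mathbb E_{\pi_i}n_i(z,\cdot)}{\min\{w_i(z),\ \mathbb E_{\pi_i}a(z,\cdot)\}}\in[0,1].$$

Let $\hat\theta_i=\theta_i\mathbf 1\{\theta_i\ge\kappa^4\}$. The scores of a tier and of a scenario are

$$p_r=\sum_{i:\,r_i=r}\mathbb E_\pi[\hat\theta_i(z_i)w_i(z_i)],\qquad \varphi(\omega)=\sum_i\theta_i(z_i)w_i(z_i).$$

**Algorithm 1.** Let $C_2$ be the constant of Lemma 3. While $S(\pi)>4C_2\sqrt L\,N\kappa$, perform the following phase.

1. Compute the weights and set $\lambda=S(\pi)/(4C_2\sqrt L)$. All clusters broadcast their sketches. Replace $\pi$ by the posterior.
2. While $\sum_rp_r>\lambda$, the tier with the largest $p_r$ broadcasts refutations. After each turn, replace $\pi$ by the posterior.
3. Condition $\pi$ on $G=\{\omega:\varphi(\omega)\le40L\,\mathbb E_\pi\varphi\}$, discarding all other scenarios.

Finally, wait $\Delta$ steps and output $\mathbb E_\pi x^\omega\in\mathcal X$.

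## 4 Convergence Analysis

The first lemma limits the conflicts that can survive the sketches.

**Lemma 1.** *For a suitable $C_1$, the following holds. If $z$ and $z'$ are rounded jets of two costs with the same sketch, then $v(z,z')\le\max\{w_i(z),w_i(z')\}$. Moreover, under the distribution at the start of the phase,*

$$\mathbb Ew_i(z_i)\le C\big(\|a(z_i,z_i')\|_1+\delta\|a(z_i,z_i')\|_2\big).$$

See the proof in Appendix 7.1.

The second lemma shows that a cluster cannot have a high score in many of its turns, whatever the other clusters reveal in between.

**Lemma 2.** *If the true scenario has the law used at the start of a phase, then during that phase*

$$\mathbb E\sum_{\text{refutation turns of }i}\hat\theta_i(z_i)w_i(z_i)\le CL^3\,\mathbb Ew_i(z_i).$$

See the proof in Appendix 7.2.

The third lemma turns small scores into a small spread, with no loss in $N$.

**Lemma 3.** *When Step 2 ends, $\pi(G)\ge1-1/(40L)$ and $S(\pi(\cdot\mid G))\le C_2\sqrt L(\lambda+N\kappa)$.*

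See the proof in Appendix 7.3.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\varepsilon\in(0,1/4]$,*

$$T^*(\varepsilon)\le C\big(\Delta+\sigma^{1-2/M}\big)\log^7(\sigma/\varepsilon).$$

See the proof in Appendix 7.4.

**Theorem 2.** *For every delay metric, $T^*(1/4)\ge\Delta$. For every $M\ge3$ and $\zeta>0$, there is $c=c(M,\zeta)>0$ such that, for every delay metric,*

$$T^*(1/4)\ge c\,\sigma^{1-2/M-\zeta}.$$

*If $M\ge7$, then time $c\,\sigma^{1-2/(M-4)-\zeta}$ is needed even for some $\mathcal X$ that is a linear image of a polytope with $\sigma^{O_{M,\zeta}(1)}$ facets.*

See the proof in Appendix 7.5. Together, the two theorems give

$$T^*(\varepsilon)=\big(\Delta+\sigma^{1-2/M}\big)\,\sigma^{o(1)}\qquad\text{for }\sigma^{-O(1)}\le\varepsilon\le1/4. \tag{5}$$

**Remark 3.** The hard costs in Theorem 2 are piecewise linear. Adding $|x_i|^2/(100NM)$ to each changes $F$ by at most $1/100$ on the cube, and the proof is unaffected. Hence the lower bound also applies to strongly convex costs, as assumed in [1].

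## 5 Examples

We evaluate (5) on several networks, omitting subpolynomial factors.

| Network | $\Delta$ | $\sigma$ | Optimal time |
|---|---|---|---|
| All delays equal to $d$ | $d$ | $d\sqrt N$ | $d+(d\sqrt N)^{1-2/M}$ |
| $k$-dimensional grid with unit links | $N^{1/k}$ | $N^{1/2+1/k}$ | $N^{1/k}+N^{(1/2+1/k)(1-2/M)}$ |
| $m\le N/2$ clusters at delay $d$ from all others, unit delays elsewhere | $d$ | $\sqrt{N+md^2}$ | $d+(N+md^2)^{1/2-1/M}$ |

In the first row, the optimal time improves polynomially on the path-following time $d\sqrt N$ for each fixed $M$, and its exponent approaches that of path following as $M$ grows.

In the second row, the problem takes essentially no longer than crossing the network exactly when $M\le2+4/k$. The critical dimension is six on a line and four on a planar grid.

The third row shows the cost of buffering to the largest delay, the device used in [1]. A protocol that uses each bit only $\Delta$ steps after it was sent is a protocol for uniform delay $\Delta$. By Theorem 2, it needs time $(\Delta\sqrt N)^{1-2/M}$. With one remote cluster and $d=\sqrt N$, this is $N^{1-2/M}$, whereas the optimum is $\sqrt N$. The gap is polynomial for $M\ge5$.

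## 6 Conclusion

For clusters of fixed dimension, the minimax communication time of coupled convex optimization is $\Delta+\sigma^{1-2/M}$ on every delay metric, up to a subpolynomial factor. The protocol attaining it maintains a distribution over all scenarios and is not computationally efficient. The sharp lower bound allows exponentially many coupling constraints, and our polynomial-size version has $M-4$ in place of $M$. Removing these two limitations, and accounting for congestion on relay links, remain open.

## 7 Appendix

### 7.1 Proof of Lemma 1

We drop the index $i$. The definitions give

$$D(z,z')=h(z')-o(z)-\langle g(z),u(z')\rangle. \tag{6}$$

**Moments.** The functions $o,g,u$ have mean zero. Averaging (6) over $z$ gives $\mathbb E|h|\le\|D\|_1$. Averaging over $z'$ then gives $\mathbb E|o|\le2\|D\|_1$.

The last term of (6) is orthogonal to all functions of $z$ alone and of $z'$ alone. Its second moment is therefore at most $\|D\|_2^2\le\alpha^2$. Hence

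$$\mathbb E|g|^2=\mathbb E\langle s-\bar s,x'-\bar x\rangle^2+\kappa^2\,\mathbb E|s-\bar s|^2\le C\alpha^2 .$$

Also $\mathbb E|u|^2\le M$ and $\kappa\le\|a\|_1$. This proves the bound on $\mathbb Ew$.

**Conflicts.** Let $z\in\Gamma$ and $z'\in\Gamma'$, where $\Gamma$ and $\Gamma'$ have the same sketch. Write $g=g(z)$ and $u'=u(z')$. If $|u'|_\infty\le\delta$, then $\langle g,u'\rangle\le\sqrt M\delta|g|$.

Otherwise, choose $R$ and $Q$ with $R<|u'|_\infty\le2R$ and $u'/|u'|_\infty\in Q$. Let $e$ be the least level with $e\ge h(z')$, so that $e\le2|h(z')|+\kappa$. Since the sketches agree, $u'/|u'|_\infty$ lies within distance $\delta$ of the set $K_{e,R,Q}$ formed from $\Gamma$.

Each jet $z''\in\Gamma$ used in that set satisfies $D(z,z'')\ge0$. By (6), $\langle g,u(z'')\rangle\le e+|o(z)|$. Thus $\langle g,\cdot\rangle\le(e+|o(z)|)/R$ on $K_{e,R,Q}$, and

$$\langle g,u'\rangle\le2(e+|o(z)|)+\delta|u'||g|.$$

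In both cases,

$$D(z,z')^-\le5|h(z')|+3|o(z)|+2\kappa+\sqrt M\,\delta(1+|u'|)|g|.$$

Now $(1+|u'|)|g|\le\alpha(1+|u'|^2)+|g|^2/\alpha$. For large $C_1$, we obtain $D(z,z')^-\le(w(z)+w(z'))/4$. Adding the same bound with $z$ and $z'$ exchanged completes the proof. ∎

### 7.2 Proof of Lemma 2

We drop the index $i$, so $\pi$ denotes the current law of $z_i$. Condition on $z_i=z$ and on the transcript so far. Write $n(z')=n_i(z,z')$, $\bar n=\sum_{z'}n(z')\pi(z')$ and $\theta=\theta_i(z)$. Let $q(z')$ be the conditional probability that the cluster's next message refutes $z'$. Set $q=0$ in turns in which the cluster sends no refutation.

**A refutation removes a share of the conflicts.** Consider a refutation turn with $\theta>0$, and let $k=\lceil2R_0/\theta\rceil$. The greedy gains are non-increasing and sum to at most $R_0$. Since $z\in\Gamma_i$, the jets refuted by $z$ but by none of the first $k$ list entries have $\mu$-mass at most $R_0/k\le\theta/2$.

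By (4), $n(z')\pi(z')\le(\bar n/\theta)\mu(z')$. These jets therefore contribute at most $\bar n/2$ to $\bar n$. Each of the first $k$ entries is sent with probability at least $c/(kL)$. This holds for every possible $\Gamma_i$, so

$$\sum_{z'}n(z')\pi(z')q(z')\ge c\,\theta\,\bar n/L. \tag{7}$$

**A potential.** Put $\gamma=1/L$ and

$$\Psi=\sum_{z'}n(z')\Big(\frac{\pi(z')}{\pi(z)}\Big)^{1-\gamma}.$$

Let $P(\cdot\mid z')$ be the law of all messages in the next turn, given the transcript and $z_i=z'$. By Bayes' rule, the term indexed by $z'$ is multiplied in expectation by

$$\sum_YP(Y\mid z)^\gamma P(Y\mid z')^{1-\gamma}.$$

If the cluster's message in $Y$ refutes $z'$, then $P(Y\mid z')=0$. Hölder's inequality therefore bounds this factor by $(1-q(z'))^\gamma\le1-\gamma q(z')$. In particular, $\Psi$ never increases in expectation.

Now consider a refutation turn with $\theta\ge\kappa^4$. Then $\Psi\ge\bar n\ge\kappa^5$. Since $\sum_{z'}n(z')\le\kappa^{-C}$, Hölder's inequality gives

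$$\sum_{z'}n(z')\pi(z')^{1-\gamma}\le\bar n^{1-\gamma}\Big(\sum_{z'}n(z')\Big)^\gamma\le C\bar n.$$

Combining this with (7) and $\pi(z')^{1-\gamma}\ge\pi(z')$ gives $\mathbb E\Psi_{\rm next}\le(1-c\theta/L^2)\Psi$.

Let $\Phi=\ln(1+\Psi/\kappa^5)\ge0$. By Jensen's inequality, $\Phi$ is a supermartingale. In each refutation turn of the cluster, it decreases in expectation by at least $c\hat\theta/L^2$. At the start of the phase, $\Phi\le CL+\ln(1/\pi(z))$.

Sum the decrements, multiply by $w(z)$, and average over $z$. The quantity in the lemma is then at most

$$CL^2\,\mathbb E\big[w(z)\big(L+\ln(1/\pi(z))\big)\big].$$

For a large constant $C'$, the jets with $\pi(z)<\kappa^{C'}$ contribute at most $\kappa\le\mathbb Ew$ to this expectation, because $|Z|$ and $w$ are at most $\kappa^{-C}$. For all other jets, $\ln(1/\pi(z))\le C'L$. ∎

### 7.3 Proof of Lemma 3

The bound on $\pi(G)$ is Markov's inequality. Put $\bar\varphi=\mathbb E_\pi\varphi$. Since $w_i\le C\kappa^{-2}$, the stopping rule gives $\bar\varphi\le\lambda+CN\kappa^2$.

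Let $B(\omega,\omega')=\sum_in_i(z_i,z_i')$. All scenarios in the support of $\pi$ have the same sketches. Lemma 1 and (2) therefore give

$$A(\omega,\omega')\le2B(\omega,\omega')+2B(\omega',\omega)+5N\kappa. \tag{8}$$

Fix $\omega$, and let $\mathbb E'$ denote expectation over $\omega'$. We abbreviate $n_i=n_i(z_i,z_i')$, $w_i=w_i(z_i)$ and $\theta_i=\theta_i(z_i)$. By definition,

$$\mathbb E'n_i\le\theta_iw_i,\qquad \mathbb E'n_i\le\theta_i\,\mathbb E'a(z_i,z_i').$$

The first inequality and (8) show that $\mathbb EA\le4\bar\varphi+5N\kappa$.

Order the clusters so that $\theta_1\ge\theta_2\ge\cdots$. Then $B^2\le2\sum_in_i\sum_{k\le i}w_k$. The second inequality gives

$$\mathbb E'B^2\le2\sum_i\mathbb E'a(z_i,z_i')\sum_{k\le i}\theta_kw_k\le2\varphi(\omega)\,\mathbb E'A.$$

Consequently,

$$\mathbb E[\mathbf 1_G(\omega)B(\omega,\omega')^2]\le80L\bar\varphi\,(4\bar\varphi+5N\kappa).$$

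Take $L^2$ norms in (8) on $G\times G$ and use $\pi(G)\ge1/2$. This gives $S(\pi(\cdot\mid G))\le C\sqrt L(\bar\varphi+N\kappa)$, as required. ∎

### 7.4 Proof of Theorem 1

Draw the true scenario from an arbitrary prior and run Algorithm 1. Conditional on the transcript and on the true scenario not having been discarded, its law is the current $\pi$.

By Lemma 3, each phase halves the spread. There are thus at most $2L$ phases, and the true scenario is discarded with probability at most $1/20$.

**Accuracy.** At termination, (3) and the choice of $\kappa$ bound the mean squared distance from the output to $x^\omega$ by $\varepsilon^2/(80N)$. The output therefore fails to be $\varepsilon$-optimal with conditional probability at most $1/20$.

**Time.** Consider a phase with initial spread $S$. By Lemma 1 and the Cauchy–Schwarz inequality,

$$\sum_ir_i\,\mathbb Ew_i\le C\Delta\,\mathbb EA+C\delta\sigma\Big(\sum_i\|a(z_i,z_i')\|_2^2\Big)^{1/2}\le C(\Delta+\delta\sigma)S.$$

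A refutation turn of tier $r$ lasts $O(Lr)$ steps and occurs only when $p_r\ge\lambda/(2L)$. Lemma 2 gives

$$\frac\lambda{2L}\,\mathbb E\sum_{\rm turns}r\le\mathbb E\sum_{\rm turns}r\,p_r\le CL^3(\Delta+\delta\sigma)S.$$

Hence Step 2 takes expected time $O(L^{5.5}(\Delta+\delta\sigma))$. Step 1 takes time $O(\Delta+L^3\sigma^{1-2/M})$, and $\delta\sigma=\sigma^{1-2/M}$.

Sum over the phases and apply Markov's inequality. If the protocol is stopped at a fixed time $CL^7(\Delta+\sigma^{1-2/M})$, it still succeeds with probability greater than $2/3$. Fixing its coins gives a deterministic protocol with this success probability under the prior.

**Removing the prior.** There are finitely many scenarios, and hence finitely many possible sets of scenarios on which a deterministic protocol succeeds. By the minimax theorem, some mixture of deterministic protocols with this deadline succeeds with probability at least $2/3$ in every scenario. The shared coins select from this mixture. Finally, $L=O(\log(\sigma/\varepsilon))$. ∎

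### 7.5 Proof of Theorem 2

This proof uses its own notation. All delays are set equal to their bounds.

For the first claim, take $d_{ij}=\Delta$ and impose $x_i=x_j$. Let $F_i$ be plus or minus the first coordinate, and let all other costs vanish. Before time $\Delta$, the output of $j$ is independent of the sign. It is therefore correct with probability at most $1/2$ for one of the signs.

For the other claims, we build a chain of stages. The data of each stage determine which data of the next stage matter, and consecutive stages are placed far apart.

**Step 1: two distant sets.** By dyadic pigeonholing, there are $r$ and $n_0$ such that $n_0N$ ordered pairs have $d_{ij}\ge r$, and $n_0r^2\ge c\sigma^2/\log(2\sigma)$.

Every $N$-point metric has a random partition into parts of diameter less than $r$ such that each ball of radius $r/(C\log N)$ lies within one part with probability at least $3/4$ [21]. Call the center of such a ball *padded*. Color the parts independently and uniformly by $0$ and $1$, and let $V_0,V_1$ be the padded points of each color.

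Each pair with $d_{ij}\ge r$ lies in $V_0\times V_1$ with probability at least $1/8$. For some outcome, therefore, $n=\min\{|V_0|,|V_1|\}\ge n_0/8$. The distance $d$ between the two sets is at least $r/(C\log N)$. Thus

$$X:=d\sqrt n\ge c\sigma/\log^{3/2}(2\sigma).$$

We may assume that $X$ is large. We call $V_0$ and $V_1$ the two *sides*.

**Step 2: parameters.** Fix a small $\vartheta>0$ and put $k=\lceil8/\vartheta\rceil$. From now on, constants may depend on $\vartheta$. Let $M'=M$ for the main bound and $M'=M-4$ for the polynomial-size bound. Let $b,q,K$ be the least powers of two such that

$$b\ge X^\vartheta,\qquad q\ge b^2X^{2/M'},\qquad K\ge X^{(M-2)/M'}.$$

If $\sqrt n<b^6q$, then $\Delta\ge d\ge X^{1-2/M'}/(2b^8)$, and the first claim suffices. Otherwise, let $T=b^h$ be the largest power of $b$ not exceeding $\sqrt n/(b^5q)$. Then

$$1\le h\le1/\vartheta,\qquad T^2q^2\le n,\qquad dT\ge X^{1-2/M'}/(2b^8).$$

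We will show that time $(T-2)d$ is insufficient. Taking $\vartheta$ small then proves the theorem.

Put $U=q/200$ if $M'=M$, and $U=2k$ if $M'=M-4$. Put $\eta=K^{-2/(M-2)}/M$. In both cases, for large $X$,

$$2k\le U\le q/200,\qquad K\ge12\,dT\,(bq/U)^2,\qquad \eta q\ge cb^2. \tag{9}$$

**Step 3: keys and codes.** A *key* $\nu$ is a string of $m=k\log_2(q^2K)$ bits. Read it, padded with zeros, as the coefficients of a polynomial $\phi_\nu$ over $\mathbb F_b$, and also of a polynomial $\psi_\nu$ over $\mathbb F_q$. Both have degree less than $k'=\lceil m/\log_2b\rceil=O(1)$. For distinct keys, the corresponding polynomials agree at fewer than $k'$ points.

Read the last $k\log_2(qK)$ bits as a polynomial of degree less than $k$ over $\mathbb F_{qK}$. Evaluate it at $q$ distinct points and keep $\log_2K$ bits of each value. This defines a map $\chi_\nu:\mathbb F_q\to[K]$. For a uniform key, the pairs $(\psi_\nu(j),\chi_\nu(j))$, $j\in\mathbb F_q$, are uniform and $k$-wise independent.

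For each key, draw a family $\mathcal C_\nu$ of $\lceil e^{2U}X^{10}\rceil$ independent uniform *codewords* in $\{\pm1\}^q$. With positive probability, both of the following hold.

- **(a)** For each $\nu$ and each non-empty $J\subseteq\mathbb F_q$, the mean of $\prod_{j\in J}c_j$ over $c\in\mathcal C_\nu$ has absolute value at most $e^{-U}X^{-4}$.
- **(b)** Every ordered pair of distinct draws $c,c'$, from the same or different families, has at least $q/8$ positions with $c_j=-1$ and $c_j'=1$.

Indeed, by Hoeffding's inequality, the failure probabilities are at most $2^{q+m+1}e^{-X^2/2}$ and $e^{4U}X^{O(1)}e^{-q/32}$. Both tend to zero. Fix such families. By (b), they are disjoint.

**Step 4: the instance.** There are $T$ stages. Stage $t$ consists of $T$ *groups*, indexed by $\mathbb F_b^h$. Each group has $q^2$ clusters, indexed by $\mathbb F_q^2$. Place the clusters of stage $t$ on side $t\bmod2$. All remaining clusters have zero cost and decision $0$.

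Each cluster in a stage holds a table in $\{\pm1\}^K$, whose positions we call *cells*. Choose grid points $u_1,\dots,u_K\in[0,M^{-1/2}]^{M-2}$ with pairwise squared distances at least $\eta$. Put

$$p_a=(1,u_a,|u_a|^2),\qquad s_a=\tfrac13(\eta-|u_a|^2,\ 2u_a,\ -1).$$

Then $|s_a|\le1$ and $\langle s_a,p_{a'}\rangle=(\eta-|u_a-u_{a'}|^2)/3$. This equals $\eta/3$ for $a=a'$ and lies in $[-1/3,0]$ otherwise. The cluster's cost is

$$F_i(x_i)=\max\big(\{0\}\cup\{\langle s_a,x_i\rangle:\text{cell }a\text{ holds }-1\}\big).$$

Identify the stages with strings $(t_1,\dots,t_h)\in\mathbb F_b^h$ in lexicographic order. A *window* of depth $l$ consists of the stages with a given prefix of length $l$.

A *path* $\omega$ is a sequence of codewords $c^1,\dots,c^T$. It determines keys by $\nu_1=0$ and $c^t\in\mathcal C_{\nu_{t+1}}$. The key of a window is the key of its first stage.

At stage $t$, the path visits the group whose $l$th coordinate is $\phi_\nu(t_l)$, where $\nu$ is the key of the depth-$(l-1)$ window containing $t$. For each $j\in\mathbb F_q$, it selects cluster $(j,\psi_{\nu_t}(j))$ of that group and cell $a=\chi_{\nu_t}(j)$ of that cluster. For this cluster, define

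$$(x_i^\omega,s_i^\omega)=\begin{cases}(p_a,0),&c_j^t=1,\\(0,s_a),&c_j^t=-1.\end{cases}$$

Both blocks vanish for unselected clusters. The coupling set is $\mathcal X=\operatorname{conv}\{x^\omega:\omega\text{ a path}\}$.

This set is a linear image of the unit-flow polytope of a layered multigraph. Its nodes record a stage and the keys of the $h+1$ windows containing that stage, and its arcs correspond to codewords. When $U=2k$, the multigraph has size $X^{O(1)}=\sigma^{O(1)}$, as claimed.

**Step 5: the minimizer identifies the path.** We claim that

$$\langle s^\omega,x^{\omega'}\rangle\ge1\qquad\text{for }\omega\ne\omega'. \tag{10}$$

Only stages at which both paths visit the same group contribute. Call such a stage a *split* if the keys agree and the codewords differ, and a *clash* if the keys differ. A split contributes at least $\eta q/24$ by (b). A clash involves fewer than $k'$ common clusters and contributes at least $-k'/3$. All other stages contribute zero.

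Call a depth-$l$ window *shared* if the first $l$ group coordinates of the two paths agree on it. Call it *aligned* if its two keys agree. We use two facts.

- A shared window that is not aligned has fewer than $k'$ shared children.
- If a shared, aligned window contains no split, then the paths agree throughout it. This follows by induction on its stages.

The root window is shared and aligned, so there is at least one split.

Assign each clash to the smallest aligned window containing it. That window is shared, so it contains a split. By the first fact, it is assigned at most $bk'^{\,h-1}$ clashes. Each split lies in $h$ windows of depth less than $h$. There are therefore at most $hbk'^{\,h-1}$ clashes per split. Since $\eta q\ge cb^2$ and $h,k'=O(1)$, inequality (10) follows for large $X$.

Suppose now that the cells selected by $\omega$ hold its codewords. Then $F\ge0$, $F(x^\omega)=0$, and $F(x)\ge\langle s^\omega,x\rangle$ for all $x$. By (10), a $1/4$-optimal point of $\mathcal X$ puts weight at least $3/4$ on $x^\omega$. Thresholding the first coordinates of the stage-$T$ clusters at $1/2$ then reveals $c^T$, and hence $\nu_{T+1}$.

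**Step 6: transcripts.** Let $\nu_2,\dots,\nu_{T+1}$ be independent uniform keys, and draw $c^t$ uniformly from $\mathcal C_{\nu_{t+1}}$. Under the distribution $P_l$, the selected cells of stages $1,\dots,l$ hold these codewords. All other cells are independent and uniform.

Suppose that a protocol solves the problem in time $(T-2)d$. Fix its coins so that it succeeds with probability at least $2/3$ under $P_T$. Divide time into rounds of $d$ steps. In round $T-1$, let the clusters of stage $T$ announce their thresholded outputs.

Let $\Pi_r$ consist of the bits sent by both sides in the first $r$ rounds. Then $\Pi_{T-1}$ determines $\nu_{T+1}$ with probability at least $2/3$ under $P_T$.

The clusters outside the sides have no private input. By the triangle inequality, a bit sent from one side in round $r$ is a function of the sender's table, of $\Pi_{r-1}$, and of earlier round-$r$ bits from the same side.

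Let $Y$ be either $\Pi_r$, or $\Pi_{r-1}$ together with one side's bits from round $r$. The tables that produce $Y$ form a product set $\prod_iA_i(Y)$. Let $\beta_i(a)$ be the mean of cell $a$ over $A_i(Y)$. Given all the keys, independence across stages gives

$$\frac{P_l(Y\mid\nu)}{P_0(Y\mid\nu)}=\prod_{t\le l}\Lambda_t,\qquad \Lambda_t=\mathbb E_{c\in\mathcal C_{\nu_{t+1}}}\prod_{j}(1+\beta_{t,j}c_j), \tag{11}$$

where $\beta_{t,j}$ is the mean of the $j$th selected cell of stage $t$.

Call stage $t$ *hidden* in $Y$ if, in every group of that stage, the cells chosen by $\nu_t$ satisfy $\sum_j|\beta|\le U$. For a hidden stage, expanding the product and using (a) gives

$$|\Lambda_t-1|\le X^{-4}. \tag{12}$$

We also have

$$P_l(\text{stage }t\text{ is not hidden in }\Pi_r)\le X^{-4}\qquad\text{for }t\ge l+2,\ r\le T-1. \tag{13}$$

To prove (13), consider a cluster $i$ of stage $t$. Under $P_l$, its table is uniform and independent of the other tables. Given the other tables, its at most $dT$ bits determine $\Pi_r$. Thus the sets $A_i(\Pi_r)$ partition its possible tables into at most $2^{dT}$ classes. With probability at least $1-2^{-dT}$, we have $|A_i|\ge2^{K-2dT}$. Subadditivity of entropy and Pinsker's inequality then give $\sum_a\beta_i(a)^2\le3dT$.

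Condition on a transcript for which this holds at every cluster of the stage. The key $\nu_t$ is still uniform, since it is independent of all tables. In a fixed group, the $q$ selected values $|\beta|$ are $k$-wise independent and lie in $[0,1]$. By (9), their sum has mean at most $q\sqrt{3dT/K}\le U/(2b)$.

If this sum exceeds $U$, then the sum of products over ordered $k$-tuples of distinct positions is at least $(U/2)^k$. The expectation of the latter sum is at most $(U/2b)^k$. The group therefore fails with probability at most $b^{-k}$. A union bound gives $n(2^{-dT}+b^{-k})\le X^{-4}$, proving (13).

**Step 7: one stage per round.** Let $E_r$ be the event that all stages $t>r$ are hidden in $\Pi_r$. Then $P_0(E_0)=1$.

For $1\le r\le T-1$, let $Y$ consist of $\Pi_{r-1}$ and the round-$r$ bits of the side containing stage $r+1$. Let $H_r$ be the event that stage $r+1$ is hidden in $\Pi_r$. Both $E_{r-1}$ and $H_r$ are determined by $Y$ and the keys.

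Stage $r$ lies on the other side, so on $E_{r-1}$ it is still hidden in $Y$. By (11), (12) and (13),

$$P_r(E_{r-1}\cap H_r)\ge(1-X^{-4})P_{r-1}(E_{r-1}\cap H_r)\ge P_{r-1}(E_{r-1})-2X^{-4}.$$

Applying (13) under $P_r$ to the stages $t\ge r+2$ gives

$$P_r(E_r)\ge P_{r-1}(E_{r-1})-(T+2)X^{-4}.$$

Since $T\le X$, it follows that $P_{T-1}(E_{T-1})=1-o(1)$.

On $E_{T-1}$, stage $T$ is hidden in $\Pi_{T-1}$. By (11) and (12), the joint laws of $\Pi_{T-1}$ and the keys under $P_T$ and $P_{T-1}$ are within $o(1)$ in total variation. Under $P_{T-1}$, the key $\nu_{T+1}$ is independent of the transcript. Under $P_T$, it can therefore be recovered with probability at most $2^{-m}+o(1)<2/3$. This contradicts Step 6. ∎
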